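# A SHORT PROOF FOR THE LP RELAXATION OF THE MULTIPLE-CHOICE KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ibaraki, Hasegawa, Teranaka and Iwase showed that the LP relaxation of the multiple-choice continuous knapsack problem with $N$ items can be solved, together with its dual, in $O(N\log N)$ arithmetic operations and comparisons. Their solution violates the multiple-choice constraint in at most one group, where it uses two items. We prove this theorem with a single rule: list each group by weight, and repeatedly delete the lighter item of the steepest pair of neighbours. The proof needs no convex hull, exchange argument or reduction to the ordinary knapsack problem. From the same solutions we derive the sharp approximation ratios $1/2$ for rounding and $3/4$ for breadth-1 search, for problems with positive optimal value.

## 1. Introduction

Let $N$ items be divided into nonempty groups $G_1,\dots,G_n$. Item $j$ has a weight $a_j\ge 0$ and a real value $c_j$, and a capacity $b\ge0$ is given. The *multiple-choice continuous knapsack problem* is

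$$P:\quad \text{maximize } z=\sum_j c_jx_j \tag{1.1}$$

$$\text{subject to } \sum_j a_jx_j\le b, \tag{1.2}$$

$$0\le x_j\le 1\quad\text{for all } j, \tag{1.3}$$

$$x_j>0 \text{ for at most one } j \text{ in each group.} \tag{1.4}$$

Its LP relaxation $\bar P$ replaces (1.4) by $\sum_{j\in G_i}x_j\le1$. The main theorem of Ibaraki, Hasegawa, Teranaka and Iwase [9], on which all their algorithms rest, is stated there in three parts (Theorems 3.1, 4.1 and 4.2). It gives explicit optimal solutions of $\bar P$ and its dual in $O(N\log N)$ time. The primal solution fails (1.4) in at most one group, where it mixes two items that are neighbours once redundant items are removed. Throughout, time counts arithmetic operations and comparisons.

The proof in [9] normalizes the data in several stages, minimizes a piecewise linear dual function, and checks complementary slackness by cases. Related solutions are due to Chandra, Hirschberg and Wong [2] and to Glover and Klingman [6]. The simplest proof known to us is the one developed from Sinha and Zoltners [12] and Zemel [13]. It appears in the book [10, Chapter 11], and a concise recent form is given by Pawlewicz [11, Section 4]. It has four steps:

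1. Show that only the upper convex hull of each group matters.
2. Compute these hulls by a separate algorithm.
3. Treat the hull edges as items of an ordinary continuous knapsack problem, and justify Dantzig's greedy rule [3] by an exchange argument.
4. Check that the chosen edges form an initial segment of each hull, and so define a solution of $\bar P$.

Dyer [4] and Zemel [14] reach $O(N)$ time by more elaborate methods based on median selection. We do not reprove that later improvement.

Sections 2 and 3 replace the four steps by one deletion rule and one observation: *the steepest slope never increases*. This observation gives the primal and dual solutions together. Ties, zero weights, negative values and unused capacity are all allowed, and the only tools are sorting and a heap.

The ingredients have precedents. The optimality test is weak duality, as in Everett [5]. Deleting an interior item is an instance of the usual dominance test [2] [9] [12]. Merging the piece of greatest ratio with its predecessor is an idea from single-machine sequencing, going back to Horn [7] and Adolphson and Hu [1]. Our contribution is to use that order of deletion for $\bar P$. Discarding a useless item and advancing the greedy solution then become the same operation, with the same justification.

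Sections 4 and 5 derive the approximation bounds of [9] (Theorems 5.1, 5.2 and 6.1 there). The argument for the bound $1/2$ is that of [9]. The bound $3/4$ is only stated in [9], with the proof deferred to Ibaraki [8]. We have not seen that proof and claim no priority for ours. The Appendix checks that our results cover the particular solutions constructed in [9].

## 2. The Relaxation and an Optimality Test

Add to each group a *null item* of weight and value zero. Its variable is the slack in the group's constraint, and is disregarded in (1.4). The relaxation and its dual become

$$\bar P:\quad\text{maximize }\sum_j c_jx_j\quad\text{subject to }\sum_j a_jx_j\le b,\quad \sum_{j\in G_i}x_j=1\ \text{ for all } i,\quad x\ge0, \tag{2.1}$$

$$\bar D:\quad\text{minimize } b\lambda+\sum_i\mu_i\quad\text{subject to }\lambda\ge0,\quad \mu_i\ge c_j-\lambda a_j\ \text{ for all } i \text{ and } j\in G_i. \tag{2.2}$$

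The null items supply the constraints $\mu_i\ge0$. Any feasible solutions of the two problems satisfy

$$\sum_jc_jx_j=\lambda\sum_ja_jx_j+\sum_i\sum_{j\in G_i}(c_j-\lambda a_j)x_j\le b\lambda+\sum_i\mu_i. \tag{2.3}$$

If equality holds, both are therefore optimal.

## 3. Construction of Optimal Solutions of $\bar P$ and $\bar D$

The algorithm keeps each group as a list in strictly increasing order of weight. The first item $h_i$ of list $i$ is its *head*, and $A=\sum_i a_{h_i}$ is the current total weight of the heads. An item $p$ and its current successor $q$ form a *link*, whose *slope* is

$$s(p,q)=\frac{c_q-c_p}{a_q-a_p}.$$

**Algorithm STEEPEST($P$)**

**S1:** In each group keep one most valuable item of each weight, preferring the null item in a tie. List these items by increasing weight.

**S2:** If no link has positive slope, let $\lambda\leftarrow0$ and halt. Otherwise choose any link $(p,q)$ of greatest slope among all the lists.

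**S3:** If $p$ is a head and $A+a_q-a_p\ge b$, let $\lambda\leftarrow s(p,q)$ and halt. Otherwise delete $p$ and return to S2. □

Using the final heads, put

$$\mu_i=c_{h_i}-\lambda a_{h_i}. \tag{3.1}$$

Let $\bar x$ be 1 on the heads and 0 elsewhere, except that after a halt in S3 we put

$$\bar x_p=1-\theta,\qquad \bar x_q=\theta,\qquad\text{where }\ \theta=\frac{b-A}{a_q-a_p}. \tag{3.2}$$

**Theorem 3.1.** The solutions $\bar x$ and $(\lambda,\mu)$ are optimal in $\bar P$ and $\bar D$, and have the same value. STEEPEST($P$) takes $O(N\log N)$ time, after which they are obtained in $O(N)$ time.

Moreover, $\bar x$ satisfies (1.4), and so solves $P$, unless the halt is in S3 with $p$ not null and $0<\theta<1$. In that case (1.4) fails in just one group, whose only positive variables belong to the neighbours $p$ and $q$.

**Proof:** (a) *Slopes.* Deleting $p$ creates a link only if $p$ has a predecessor $o$. The new slope $s(o,q)$ is then a weighted mean of $s(o,p)$ and $s(p,q)$. Hence the greatest slope never increases. Whichever halt occurs, every link that caused a deletion has slope at least $\lambda$, and every link left at the end has slope at most $\lambda$.

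(b) *Dual feasibility.* With the final $\lambda\ge0$, write $r_j=c_j-\lambda a_j$. For every link $(j,k)$,

$$r_k-r_j=(s(j,k)-\lambda)(a_k-a_j). \tag{3.3}$$

By (a), an item deleted in S3 leaves behind a successor whose $r$ is at least as large. An item discarded in S1 likewise leaves one of equal weight and no smaller value. So the maximum of $r$ over a group never changes. By (a) again, $r$ is nonincreasing along each final list. Thus $\mu_i=r_{h_i}=\max_{j\in G_i}r_j$, and $(\lambda,\mu)$ is feasible.

(c) *Primal feasibility and equality.* Initially $A=0$, and S3 preserves $A\le b$. After a halt in S2, therefore, $\bar x$ is feasible and $\lambda=0$. After a halt in S3 we have $0\le\theta\le1$, the weight of $\bar x$ is exactly $b$, and $r_q=r_p$ by (3.3). In both cases $\lambda\sum_j a_j\bar x_j=b\lambda$, and $\bar x$ uses only items $j\in G_i$ with $r_j=\mu_i$. This is equality in (2.3).

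(d) *Time.* S1 is a sort and leaves at most $N$ links. Keep the lists doubly linked and the links in a heap. Each deletion lowers the number of links by one, and needs a bounded number of heap operations and updates. The total time is $O(N\log N)$.

The remaining assertions are read off from (3.1) and (3.2). □

This completes the proof of the main theorem.

## 4. Bounds for Rounding

Let $z^0$ and $\bar z\ge z^0$ be the optimal values of $P$ and $\bar P$. Suppose that $\bar x$ violates (1.4) in group $\bar i$. Then $\lambda>0$ and $0<\theta<1$. Also $c_q>c_p>0$. Indeed, $c_p=\mu_{\bar i}+\lambda a_p$ is positive if $a_p>0$, and otherwise $p$ displaced the null item in S1.

Put $C=\sum_{i\ne\bar i}c_{h_i}$, which is nonnegative by (3.1). The weight that $\bar x$ spends on group $\bar i$ is

$$e=(1-\theta)a_p+\theta a_q .$$

Leaving the other groups unchanged, define $x^{(1)}$ by using $p$ alone with $x_p=1$, and $x^{(2)}$ by using $q$ alone with $x_q=e/a_q$. Both are feasible in $P$, since $a_p\le e\le a_q$. As $e/a_q\ge\theta$, the values satisfy

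$$\bar z=C+(1-\theta)c_p+\theta c_q,\qquad z^{(1)}=C+c_p,\qquad z^{(2)}\ge C+\theta c_q. \tag{4.1}$$

The rounded solution of [9] has value $z^{(R)}=\max[z^{(1)},z^{(2)}]$.

**Theorem 4.1.** If $\bar x$ violates (1.4), then

$$z^{(R)}>\bar z/2\ge z^0/2\qquad\text{and}\qquad z^{(R)}\ge\bar z-c_q/4. \tag{4.2}$$

The ratio $z^{(R)}/z^0$ can be arbitrarily close to $1/2$.

**Proof:** The two bounds follow from (4.1), which gives

$$z^{(1)}+z^{(2)}\ge\bar z+C+\theta c_p>\bar z,$$

$$(1-\theta)z^{(1)}+\theta z^{(2)}\ge\bar z-\theta(1-\theta)c_q\ge \bar z-c_q/4 .$$

For sharpness, write items as pairs (weight, value). For $k\ge3$ take

$$G_1=\{(1,k),\ (k^2,k^2)\},\qquad G_2=\{(k-1,k-2)\},\qquad b=k.$$

The slopes are $k>k/(k+1)>(k-2)/(k-1)$. The algorithm halts at the second, with $C=0$ and $e=k$, so $z^{(1)}=z^{(2)}=k$. The items $(1,k)$ and $(k-1,k-2)$ fit together, so $z^0\ge2k-2$. Let $k\to\infty$. □

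## 5. The Bound for Breadth-1 Search

When $\bar x$ violates (1.4), breadth-1 search uses a third candidate. Put $\lambda'=c_q/a_q$. Since $c_q-\lambda a_q=\mu_{\bar i}\ge0$, we have $\lambda'\ge\lambda$. For $i\ne\bar i$, choose $h_i'\in G_i$ maximizing $c_j-\lambda'a_j$, with $h_i'=h_i$ if $\lambda'=\lambda$. Adding the inequalities that express the maximality of $h_i$ and $h_i'$ gives

$$(\lambda'-\lambda)(a_{h_i}-a_{h_i'})\ge0 .$$

Hence $A'=\sum_{i\ne\bar i}a_{h_i'}\le b$.

If $A'+a_q\ge b$, let $x^{(3)}$ take each $h_i'$ whole and the fraction $(b-A')/a_q$ of $q$. Otherwise $x^{(3)}$ is undefined. When defined, it is feasible in $P$ and has value

$$z^{(3)}=b\lambda'+\sum_{i\ne\bar i}(c_{h_i'}-\lambda'a_{h_i'}). \tag{5.1}$$

The search of [9] can now be stated as follows.

**Algorithm BREADTH1($P$)**

**B1:** $Q\leftarrow P$.

**B2:** Compute $\bar x$ for $Q$, starting from all the items of $Q$. If it satisfies (1.4), record it and halt.

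**B3:** Record $x^{(1)}$, $x^{(2)}$ and, if defined, $x^{(3)}$. Remove $q$ from $Q$ and return to B2. □

Each pass through B3 removes an item, so the search ends. Let $z^{(B)}$ be the best recorded value.

**Theorem 5.1.** If $z^0>0$, then $z^{(B)}/z^0>3/4$. The constant cannot be increased.

**Proof:** Fix an optimal solution $x^0$ of $P$. Consider the last $Q$ that contains every item used by $x^0$, and let the notation of Sections 3–5 refer to this $Q$, with $z^0$ and $z^{(B)}$ unchanged. Then $\bar z\ge z^0$. If the search halts here, it has found an optimum. Otherwise it removes $q$, so $x^0_q>0$ by the choice of $Q$.

(i) *Suppose $a_q\ge b$.* Then $x^{(3)}$ is defined. Cut group $\bar i$ down to $q$ and the null item, which keeps $x^0$ feasible. Both items have $c_j-\lambda'a_j=0$. Inequality (2.3) with multiplier $\lambda'$ thus bounds the value of $x^0$ by (5.1), and $z^{(3)}\ge z^0$.

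(ii) *Suppose $a_q<b$.* Then

$$\bar z=b\lambda+\sum_i\mu_i>a_q\lambda+\mu_{\bar i}=c_q ,$$

so (4.2) gives $z^{(R)}>3\bar z/4\ge3z^0/4$.

For sharpness, take $k\ge2$ and

$$G_1=\{(1,2k+1),\ (2k,4k)\},\qquad G_2=\{(k,k+1)\},\qquad b=2k+1.$$

The slopes are $2k+1>1+1/k>1$. STEEPEST halts at the third, with $C=e=k+1$, so $z^{(1)}=3k+2$ and $z^{(2)}=3k+3$. Here $\lambda'=2$ and $A'=0$, so $x^{(3)}$ is undefined. After $q=(2k,4k)$ is removed, the other two items fit, and the search halts with a solution of value $3k+2$. Thus $z^{(B)}=3k+3$, whereas $q$ alone shows $z^0\ge4k$. Let $k\to\infty$. □

## 6. Conclusion

When links are treated in order of steepness, every deletion is harmless for the final multiplier, although that multiplier is not yet known. The groups therefore need not be made concave in advance, and one argument solves both $\bar P$ and $\bar D$. The two approximation bounds then follow from averages of the rounded solutions and one further use of (2.3).

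## References

[1] Adolphson, D., and Hu, T.C.: Optimal Linear Ordering. *SIAM Journal on Applied Mathematics*, Vol. 25 (1973), pp. 403-423.

[2] Chandra, A.K., Hirschberg, D.S., and Wong, C.K.: Approximate Algorithms for Some Generalized Knapsack Problems. *Theoretical Computer Science*, Vol. 3 (1976), pp. 293-304.

[3] Dantzig, G.B.: Discrete-Variable Extremum Problems. *Operations Research*, Vol. 5 (1957), pp. 266-277.

[4] Dyer, M.E.: An $O(n)$ Algorithm for the Multiple-Choice Knapsack Linear Program. *Mathematical Programming*, Vol. 29 (1984), pp. 57-63.

[5] Everett, H.: Generalized Lagrange Multiplier Method for Solving Problems of Optimum Allocation of Resources. *Operations Research*, Vol. 11 (1963), pp. 399-417.

[6] Glover, F., and Klingman, D.: A $O(n\log n)$ Algorithm for LP Knapsacks with GUB Constraints. *Mathematical Programming*, Vol. 17 (1979), pp. 345-361.

[7] Horn, W.A.: Single-Machine Job Sequencing with Treelike Precedence Ordering and Linear Delay Penalties. *SIAM Journal on Applied Mathematics*, Vol. 23 (1972), pp. 189-202.

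[8] Ibaraki, T.: Approximate Algorithms for the Multiple-Choice Continuous Knapsack Problem. *Journal of the Operations Research Society of Japan*, Vol. 23 (1980).

[9] Ibaraki, T., Hasegawa, T., Teranaka, K., and Iwase, J.: The Multiple-Choice Knapsack Problem. *Journal of the Operations Research Society of Japan*, Vol. 21 (1978), pp. 59-95.

[10] Kellerer, H., Pferschy, U., and Pisinger, D.: *Knapsack Problems*, Springer, Berlin, 2004.

[11] Pawlewicz, J.: Multiple-Choice Knapsack with Small Items. *ESA 2026*, LIPIcs, Vol. 388, Article 29; arXiv:2611.15780.

[12] Sinha, P., and Zoltners, A.A.: The Multiple-Choice Knapsack Problem. *Operations Research*, Vol. 27 (1979), pp. 503-515.

[13] Zemel, E.: The Linear Multiple Choice Knapsack Problem. *Operations Research*, Vol. 28 (1980), pp. 1412-1423.

[14] Zemel, E.: An $O(n)$ Algorithm for the Linear Multiple Choice Knapsack Problem and Related Problems. *Information Processing Letters*, Vol. 18 (1984), pp. 123-128.

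## Appendix. Relation to DUAL($P$)

The theorems of [9] refer to the output of its algorithm DUAL on normalized data. We check that this output is covered. Nothing here is needed for the proofs above.

On normalized data the slopes decrease strictly along each list. A steepest link therefore always starts at a head, and no new link is ever formed. STEEPEST then scans the numbers $\beta_k$ of [9] from the largest down, with ties in any order, as DUAL does. The notation corresponds as follows.

| In [9] | Here |
|---|---|
| $v'$ after Step D3 | $b-(A+a_q-a_p)$ |
| $j_i(\bar k)$ and $j_i(k')$, for $i\ne\bar i$ | $h_i$ and $h_i'$ |
| index $\infty$ | null item |
| $\bar\lambda,\ \bar e,\ \alpha$ | $\lambda,\ e,\ 1-\theta$ |
| formula (4.1) | (3.2) with $p$ null |
| formula (4.2) | (3.2) with $p=\bar j$ and $q=\bar j-1$ |

There are two boundary cases.

* An item of weight zero has $\beta_k=\infty$ and is taken first by DUAL. Here it replaces the null item in S1, with the same effect. If also $b=0$, formula (4.1) of [9] reads $0/0$, while our solution remains defined.
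* DUAL continues through links of slope zero. To reproduce this, read "nonnegative" for "positive" in S2. The proof of Theorem 3.1 is unchanged. A halt in S3 with $\lambda=0$ has $c_p=c_q$, so $z^{(1)}=\bar z$ and the approximation bounds are immediate.

Finally, the normalization in [9] removes an item $j$ only when some convex combination $(a,c)$ of the other items of its group, including the null item, has $a\le a_j$ and $c\ge c_j$. Then $c_j-\lambda a_j\le c-\lambda a$ for every $\lambda\ge0$. Restoring the removed items thus changes none of the maxima $\max_{j\in G_i}(c_j-\lambda a_j)$. Equality in (2.3), and the arguments of Sections 4 and 5, therefore hold for the original data as well.
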